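# THE BACKWARD ERROR OF RANDOMLY WEIGHTED SOLUTIONS OF UNCERTAIN CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a convex program with $d$ variables, a known cost and $N$ independently sampled constraints violates a fraction of order at most $d/N$ of the unseen constraints. When the cost is also estimated by an average over the samples, this guarantee can fail completely, already for $d=2$. We show that it is restored by giving each sampled cost an independent exponential weight, and that it then extends from feasibility to optimality. Consider any uncertain cost that is closed, convex and measurable, with the value $+\infty$ allowed, and take $N$ of order $(d+\ln(1/\beta))/\epsilon$ independent samples. Except with probability $\beta$, the weighted solution, if it exists, is the *exact* solution of the expected-cost problem for some distribution within squared Hellinger distance $\epsilon$ of the true one. No Lipschitz, boundedness, moment or recourse condition is needed, and no algorithm achieves this guarantee with a sample size of smaller order. We deduce simultaneous bounds on constraint violation and, for costs that are bounded, on suboptimality.

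**Key words.** uncertain optimization, scenario approach, stochastic programming, randomized methods, Bayesian bootstrap, Hellinger distance

**AMS subject classifications.** 90C15, 90C25, 62G09, 68W20

## 1. Introduction.

We consider convex programs in which both the cost and the constraints are uncertain:

$$\mathrm{UP}(\mathbb P):\quad \min_{x\in\mathbb R^d}\ \int_\Delta \ell(x,\delta)\,\mathbb P(\mathrm d\delta). \tag{1}$$

Here $\ell(\cdot,\delta)$ is convex and lower semicontinuous, with values in $(-\infty,+\infty]$. The probability $\mathbb P$ is known only through independent samples, or scenarios, $\delta^{(1)},\dots,\delta^{(N)}$. Infinite values express constraints. A real-valued measurable cost $f$ and closed convex sets $\mathcal X_\delta$ give

$$\ell(x,\delta)=\begin{cases}f(x,\delta),&x\in\mathcal X_\delta,\\ +\infty,&x\notin\mathcal X_\delta.\end{cases}\tag{2}$$

This format covers convex statistical estimation, expected-cost control under uncertain state constraints, and two-stage convex programs whose second stage may be infeasible.

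When the cost is certain, $f(x,\delta)=c^Tx$, the scenario approach [4] minimizes it subject to the sampled constraints. The solution $x_N^*$ is judged by its violation probability $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. For programs whose finite instances have unique solutions and feasible sets with nonempty interior, Campi and Garatti [5] proved

$$\Pr\{V(x_N^*)>\epsilon\}\le\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i},\tag{3}$$

with equality for the problems that they call fully-supported. Thus the number of scenarios required is of order $(d+\ln(1/\beta))/\epsilon$ at confidence $1-\beta$, however irregular the convex constraints are.

This theory has since been extended to relaxed constraints, nonconvex programs and abstract compression schemes [13, 6, 1], and sharp bounds are now known for a wide class of decision rules [3]. These results are informative when a small subsample determines the solution. If the cost is an average, typically every scenario moves the solution, and they give no information. The obstacle is real: in section 2.1 we construct, for every $N$, a planar problem whose sample average solution violates almost all constraints.

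The theory of averaged costs has therefore relied on further assumptions. The usual bounds on the cost involve Lipschitz constants and diameters [20, 8]. Feldman [12] showed that without a Lipschitz condition the minimization of the sample average can fail even for bounded convex costs in the plane. Feasibility has been established under structural conditions, such as linear recourse or constraints built from finitely many nested families [15, 10].

We show that convexity is enough, provided that the sampled program is slightly changed. Draw standard exponential variables $w_1,\dots,w_N$, independent of each other and of the scenarios, and solve

$$\mathrm{WP}_N:\quad\min_{x\in\mathbb R^d}\ \sum_{i=1}^N w_i\,\ell(x,\delta^{(i)}).$$

The weighted program has the same size as the sample average program and has no parameter to tune. When the cost is certain, the weights have no effect and $\mathrm{WP}_N$ is the scenario program. The weights are those of Rubin's Bayesian bootstrap [19], and randomly weighted minimization is a familiar way to approximate posterior and sampling distributions [16, 14]. Here a single draw serves as the decision.

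In this generality costs have no natural scale, so we measure errors in terms of probability. As in the backward error analysis of numerical algorithms, we ask how much the problem must be changed for the computed answer to be exact. Write $x^*(\mathbb Q)$ for the solution of $\mathrm{UP}(\mathbb Q)$, made precise in Definition 2, and let

$$F(\mathbb P,\mathbb Q)=\Big(\int\sqrt{\mathrm d\mathbb P\,\mathrm d\mathbb Q}\Big)^2.$$

The squared Hellinger distance $H^2=1-\sqrt F$ satisfies $H^2\le1-F\le2H^2$.

DEFINITION 1 (backward error). *The* backward error *of $x\in\mathbb R^d$ is*

$$\mathcal E(x)=\inf\{1-F(\mathbb P,\mathbb Q):\ \mathbb Q\text{ is a probability on }\Delta\text{ with }x^*(\mathbb Q)=x\},$$

*and $\mathcal E(x)=1$ if there is no such $\mathbb Q$.*

When the cost is certain, the backward error of the scenario solution is exactly its violation probability (section 2.1). So (3) is a theorem about backward error for a particular class of programs. We prove that, for every program (1) that meets a standard measurability requirement, the solution of $\mathrm{WP}_N$ with $N\ge2d$ satisfies

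$$\Pr\{x_N^*\text{ exists and }\mathcal E(x_N^*)\ge\epsilon\}\le16^d(1-\epsilon)^{(N-2d)/2}.\tag{4}$$

The sample size therefore has the same order as in (3). The conclusion controls feasibility and cost together (Corollary 1). It also compares $\mathrm{WP}_N$, on each individual problem, with any other algorithm (Corollary 2). To our knowledge, no guarantee of this kind was previously available for general convex programs.

## 2. Main result.

The following is the only assumption on the problem.

*Assumption* 1. $\Delta$ is a Borel subset of a complete separable metric space, and $\ell:\mathbb R^d\times\Delta\to(-\infty,+\infty]$ is a convex normal integrand. That is, the epigraph of $\ell(\cdot,\delta)$ is closed and convex and depends measurably on $\delta$.

Under this assumption $\ell$ is jointly measurable, and the infima and solutions of the finite programs below are measurable functions of the data [18, Chapter 14].

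DEFINITION 2 (solution). *Let $L_{\mathbb Q}(y)=\int\ell(y,\delta)\,\mathbb Q(\mathrm d\delta)$. We write $x^*(\mathbb Q)=x$ if the negative part of $\ell(y,\cdot)$ is $\mathbb Q$-integrable for every $y$, $L_{\mathbb Q}(x)$ is finite, and $x$ is the minimizer of $L_{\mathbb Q}$ of least Euclidean norm.*

Let $\widehat{\mathbb P}_n$ place mass $w_i/(w_1+\dots+w_n)$ at $\delta^{(i)}$, $i=1,\dots,n$. The solution of $\mathrm{WP}_n$ is $x_n^*=x^*(\widehat{\mathbb P}_n)$. We assume neither that it exists nor that $x^*(\mathbb P)$ exists. An event such as $\{x_n^*\in A\}$ always includes existence.

Bound (3) rests on the fact that at most $d$ constraints are of support, meaning that their removal changes the solution. We need a replacement for this fact. Fix $\delta^{(1)},\dots,\delta^{(n)}$, so that only the weights are random. Let $X$ be the solution of $\mathrm{WP}_n$, and let $X_i$ be the solution with the $i$th term removed. Define finite measures on $\mathbb R^d$ by

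$$\nu(A)=\Pr\{X\in A\},\qquad\nu_i^-(A)=\Pr\{X_i\in A\},\qquad\nu_i^+(A)=\mathbb E\big[w_i\,\mathbb I_{\{X\in A\}}\big].$$

The sum of two independent weights has density $te^{-t}$. Hence $\nu_i^+$ is the law of the solution when the $i$th scenario is entered twice.

PROPOSITION 1. *Under Assumption* 1, *for any $n>2d$ scenarios and any $a_1,\dots,a_n>0$,*

$$\sum_{i=1}^n\big(a_i^{-1}\nu_i^-+a_i\nu_i^+\big)\ \ge\ 2(n-2d)\,\nu.\tag{5}$$

In terms of densities, (5) reads $\sum_i\sqrt{\nu_i^-\nu_i^+}\ge(n-2d)\nu$. For a certain cost, it says that there are at most $2d$ support constraints. Unlike a count of support constraints, it remains valid when all the scenarios affect the solution.

In the next theorem, $\Pr$ refers to scenarios and weights together. It denotes outer probability if the event is not measurable.

THEOREM 1. *Under Assumption* 1, *for every $\mathbb P$, every $\epsilon\in(0,1)$ and all integers $2d\le m\le N$,*

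$$\Pr\{x_N^*\text{ exists and }\mathcal E(x_N^*)\ge\epsilon\}\ \le\ \left[\binom N{2d}\Big/\binom m{2d}\right]^2(1-\epsilon)^{N-m}.\tag{6}$$

*In particular,* (4) *holds, and the probability in* (6) *is at most $\beta\in(0,1)$ whenever*

$$N\ \ge\ 2d+\frac2\epsilon\Big(d\ln16+\ln\frac1\beta\Big).\tag{7}$$

A small backward error yields guarantees of the customary kind. The next statement is deterministic, so it applies to $x_N^*$ on the event supplied by Theorem 1, for all competitors $y$ at once.

COROLLARY 1 (feasibility and cost). *Let $\ell$ satisfy Assumption* 1 *and have the form* (2). *Then $V(x)\le\mathcal E(x)$ for every $x$.*

*Suppose further that $\mathcal E(x)\le\epsilon<1$ and $y\in\bigcap_{\delta\in\Delta}\mathcal X_\delta$. Let $Z(\delta)=f(x,\delta)-f(y,\delta)$. If $\mathbb E_{\mathbb P}Z^2<\infty$ and $Z\ge-B$ on $\Delta$ for some $B\ge0$, then*

$$\mathbb E_{\mathbb P}Z\ \le\ 2\sqrt{\epsilon\,\mathbb E_{\mathbb P}Z^2}+\epsilon B.\tag{8}$$

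For example, let $0\le f\le1$ and let $N$ satisfy (7). With confidence $1-\beta$, the weighted solution, if it exists, has violation probability at most $\epsilon$. Its expected cost exceeds that of any robustly feasible point by at most $2\sqrt\epsilon+\epsilon$. At fixed confidence these are the rates $d/N$ and $\sqrt{d/N}$, with no logarithmic factor and no Lipschitz constant. If also $\mathbb E_{\mathbb P}Z^2\le\kappa\,\mathbb E_{\mathbb P}Z$ for some $\kappa>0$, then (8) gives the faster rate $\mathbb E_{\mathbb P}Z\le(4\kappa+2B)\epsilon$. The algorithm uses neither $\kappa$ nor $B$.

COROLLARY 2 (comparison with any algorithm). *Let Assumption* 1 *hold and let $x^*(\mathbb P)$ exist. Fix a norm $\|\cdot\|$, an accuracy $r>0$, an integer $n\ge1$ and $0<\beta\le1/16$. Suppose that, for each $\mathbb Q$ that has a solution, some algorithm has the following property: given $n$ independent scenarios from either $\mathbb P$ or $\mathbb Q$, it returns with probability at least $1-\beta$ a point within $r$ of the corresponding solution. Then*

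$$\Pr\{x_N^*\text{ exists and }\|x_N^*-x^*(\mathbb P)\|>2r\}\le\beta\quad\text{for}\quad N\ge2d+4n\Big(1+\frac{d\ln16}{\ln(1/\beta)}\Big).$$

The competing algorithm may be randomized and may be tailored to the norm and to the pair $\mathbb P,\mathbb Q$. Up to a factor two in accuracy, $\mathrm{WP}_N$ matches it with $4(d+1)n+2d$ scenarios. When $\beta\le16^{-d}$, it does so with $8n+2d$.

Proposition 1 and Theorem 1 are proved in section 3, and the corollaries in section 4.

### 2.1. Discussion.

**1.** *For a certain cost, $\mathcal E(x_N^*)=V(x_N^*)$.* Let $f(x,\delta)=c^Tx$ and $A=\{\delta:x_N^*\in\mathcal X_\delta\}$. In view of Corollary 1 we need only show $\mathcal E(x_N^*)\le1-\mathbb P(A)$, and we may assume $\mathbb P(A)>0$. For $0<t<1$ put

$$\mathbb Q_t=(1-t)\,\mathbb P(\cdot\mid A)+t\,\widehat{\mathbb P}_N.$$

The points of finite cost under $\mathbb Q_t$ satisfy all the sampled constraints, and $x_N^*$ is one of them. Hence $x^*(\mathbb Q_t)=x_N^*$. Since $F(\mathbb P,\mathbb Q_t)\ge(1-t)\mathbb P(A)$, the claim follows as $t\to0$.

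The price of the added generality is moderate. For $d=10$, $\epsilon=0.05$ and $\beta=10^{-5}$, bound (3) requires 581 scenarios [5, Table 2]. Bound (6) is met with $N=1550$ and $m=790$.

**2.** *The weights cannot be dropped.* Fix $N$, and let $\mathbb P$ be uniform on $\Delta=\{1,\dots,M\}$. Put

$$c_\delta=\big(1,(N+1)^{-\delta}\big),\qquad f(x,\delta)=-c_\delta^Tx,\qquad x\in\mathbb R^2.$$

For a multiset $S$ of $N$ elements of $\Delta$, let $z_S$ be the unit vector in the direction of $\sum_{\delta\in S}c_\delta$. Distinct multisets give distinct vectors, by the uniqueness of finite expansions in base $N+1$. Let $\mathcal X_\delta$ be the convex hull of the disk $\{|x|\le1/2\}$ and the points $z_S$ with $\delta\in S$. These points are its only points on the unit circle.

If the sample is $S$, then $z_S$ is the unique minimizer of the unweighted average cost over the unit disk, and it satisfies all the sampled constraints. It is therefore the sample average solution. It violates every constraint that was not sampled, so

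$$\mathcal E(z_S)\ge V(z_S)\ge1-N/M$$

for every sample. This tends to one as $M\to\infty$, although the costs are linear and uniformly bounded on the unit disk and all constraints share an interior point. The construction is in the spirit of the planar example in [12].

**3.** *The order of* (7) *is optimal among all algorithms.* Take $\Delta=\{0,e_1,\dots,e_d\}$, where the $e_j$ are the coordinate vectors, and $\ell(x,\delta)=|x-\delta|^2$. Then $x^*(\mathbb Q)=(\mathbb Q\{e_1\},\dots,\mathbb Q\{e_d\})$. Attaining backward error $\epsilon$ entails estimating a distribution on $d+1$ points within squared Hellinger distance $\epsilon$. For small $\epsilon$ and $\beta$, this requires order $(d+\ln(1/\beta))/\epsilon$ samples in the worst case [7].

We do not claim that the constants in (6) are optimal. Formula (3) itself does not extend to uncertain costs. In the example just given, let $d=1$ and let $\mathbb P$ be uniform. With probability $2^{1-N}$ all scenarios coincide, and then $\mathcal E(x_N^*)=1/2$. The right-hand side of (3) tends to $2^{-N}$ as $\epsilon\uparrow1/2$.

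**4.** *Scope.* The probability $\mathbb Q$ depends on $\mathbb P$ and is never computed. It may give mass to $\mathbb P$-null sets, so the conclusion becomes stronger as $\Delta$ becomes smaller. For instance, if $\Delta=\mathbb R$ and $\ell(x,\delta)=(x-\delta)^2$, then $\mathcal E\equiv0$, because an arbitrarily small mass can move a mean anywhere. Since the algorithm does not use $\Delta$, Theorem 1 can be applied with $\Delta$ replaced by any fixed Borel set of probability one, even an unknown one. Constraints on expected values are outside the format (1) and are not treated here.

## 3. Proof of Theorem 1.

Part 1 establishes Proposition 1. Part 2 uses it to compare the laws of $x_n^*$ and $x_{n-1}^*$.

Three devices come from earlier work. Perturbing a program and then passing to the limit follows the heating and cooling plan of [5]. The perturbation used here, a random linear term whose effect is computed by a Jacobian, is the objective perturbation of [9]. The final comparison of sample sizes $N$ and $m$ has a counterpart for compression schemes; see [6, 1] and [3, equation (17)].

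We also use two classical results.

* **(P)** Marginals of a log-concave function are log-concave [17].
* **(BL)** If a random vector has density $h(w)e^{-w^TAw/2}$, with $h$ log-concave and $A$ positive definite, then its covariance matrix is at most $A^{-1}$ in the semidefinite order [2, Theorem 5.1].

### PART 1: PROOF OF PROPOSITION 1.

Write $w=(w_1,\dots,w_n)$, and let $w^{[i]}$ be $w$ with its $i$th entry set to zero.

**Step 1** (*an inequality for exponential weights*). Let $G\in\mathbb R^{d\times n}$ and $b\in\mathbb R^d$, and let $w^\alpha=\prod_iw_i^{\alpha_i}$ be a monomial of degree at most $d$. Put

$$\Phi(w)=\tfrac12|b+Gw|^2,\qquad u(w)=w^\alpha e^{-\Phi(w)}.$$

We claim that

$$\sum_{i=1}^n\Big(a_i^{-1}\,\mathbb E\,u(w^{[i]})+a_i\,\mathbb E[w_iu(w)]\Big)\ \ge\ 2(n-2d)\,\mathbb E\,u(w).\tag{9}$$

Let $W$ have density $u(w)e^{-\sum_jw_j}/\mathbb Eu(w)$ on $(0,\infty)^n$, and define

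$$\gamma_i=\operatorname{Cov}\big(W_i,\ \partial_i\Phi(W)\big).$$

We establish three properties of these numbers.

*(a) $\sum_i\gamma_i\le d$.* Since $\nabla\Phi(w)=G^Tb+G^TGw$, the sum equals $\operatorname{tr}(G^TG\operatorname{Cov}W)$. Multiply the density of $W$ by $e^{-\tau|w|^2/2}$, with $\tau>0$, and renormalize. By (BL), the resulting covariance matrix $\Sigma_\tau$ is at most $(G^TG+\tau I)^{-1}$. Hence

$$\operatorname{tr}(G^TG\,\Sigma_\tau)\le\operatorname{rank}G\le d.$$

By dominated convergence, $\Sigma_\tau\to\operatorname{Cov}W$ as $\tau\to0$, which proves (a).

*(b) $\gamma_i\ge0$ for every $i$.* The density $\pi_i(t)$ of $W_i$ is proportional to $t^{\alpha_i}e^{-t}q_i(t)$, where

$$q_i(t)=\int_{(0,\infty)^{n-1}}e^{-\Phi(w)}\Big|_{w_i=t}\ \prod_{j\ne i}w_j^{\alpha_j}e^{-w_j}\,\mathrm dw_j.$$

Both $e^{-\Phi}$ and its gradient are bounded. So $q_i$ is positive and continuously differentiable, $q_i$ and $q_i'$ are bounded, and

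$$\mathbb E[\partial_i\Phi(W)\mid W_i=t]=-q_i'(t)/q_i(t).$$

By (P), $q_i$ is log-concave, so this expression is nondecreasing in $t$. The covariance of $W_i$ with a nondecreasing function of $W_i$ is nonnegative, which proves (b).

*(c) If $\alpha_i=0$, then $\pi_i(0)\,\mathbb EW_i=1-\gamma_i$.* In this case $-\pi_i'/\pi_i=1-q_i'/q_i$. Adding a constant does not change a covariance, so integration by parts gives

$$\gamma_i=-\int_0^\infty(t-\mathbb EW_i)\,\pi_i'(t)\,\mathrm dt=1-\pi_i(0)\,\mathbb EW_i.$$

Now divide (9) by $\mathbb Eu(w)$. Its $i$th term becomes $a_i^{-1}\pi_i(0)+a_i\mathbb EW_i$, which is nonnegative. If $\alpha_i=0$, then $0\le\gamma_i\le1$ by (b) and (c), and

$$a_i^{-1}\pi_i(0)+a_i\mathbb EW_i\ \ge\ 2\sqrt{1-\gamma_i}\ \ge\ 2(1-\gamma_i).$$

At least $n-d$ indices have $\alpha_i=0$. By (a) and (b), their $\gamma_i$ sum to at most $d$. This proves (9).

**Step 2** (*heating*). Let $g_1,\dots,g_n$ be finite convex functions of class $C^2$ on $\mathbb R^d$. Let $\eta,\sigma>0$, and let $\xi$ be a standard Gaussian vector independent of $w$. Consider the heated program

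$$\min_x\ \sum_{i=1}^nw_ig_i(x)+\frac\eta2|x|^2-\sigma\xi^Tx.\tag{10}$$

We show that (5) holds for the measures $\nu,\nu_i^-,\nu_i^+$ generated by (10).

For fixed $w\ge0$, the map $x\mapsto\eta x+\sum_iw_i\nabla g_i(x)$ is the gradient of a strongly convex $C^2$ function, and hence a $C^1$ diffeomorphism of $\mathbb R^d$. It sends the solution of (10) to $\sigma\xi$. Given $w$, that solution therefore has density

$$K(x,w)=\frac{\det\big(\eta I+\sum_iw_i\nabla^2g_i(x)\big)}{(2\pi\sigma^2)^{d/2}}\ \exp\Big(-\frac{\big|\eta x+\sum_iw_i\nabla g_i(x)\big|^2}{2\sigma^2}\Big).$$

The densities of $\nu$, $\nu_i^-$ and $\nu_i^+$ are $\mathbb EK(x,w)$, $\mathbb EK(x,w^{[i]})$ and $\mathbb E[w_iK(x,w)]$, respectively.

Fix $x$. The Hessians are positive semidefinite, so the matrix in the determinant can be written as $\sum_jt_jv_jv_j^T$, where the vectors $v_j$ do not depend on $w$ and each $t_j$ is either $\eta$ or one of the weights. By the Cauchy–Binet formula, its determinant is

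$$\sum_{|J|=d}\det\big((v_j)_{j\in J}\big)^2\prod_{j\in J}t_j.$$

This is a polynomial in $w$ of degree at most $d$ with nonnegative coefficients. Thus $K(x,\cdot)$ is a nonnegative combination of functions $u$ of the type in Step 1. Inequality (9) is linear in $u$, so it holds for $K(x,\cdot)$. This is (5) for the heated program.

**Step 3** (*cooling*). Put $\ell_i=\ell(\cdot,\delta^{(i)})$. If $\sum_i\ell_i\equiv+\infty$, then $\nu=0$ and (5) is trivial. We therefore assume that the $\ell_i$ are finite at a common point.

Each $\ell_i$ has an affine minorant. Hence, for $k$ at least some $k_0$, the functions

$$\ell_i^k(x)=\inf_y\{\ell_i(y)+k|x-y|\}$$

are finite, convex and $k$-Lipschitz, and they increase pointwise to $\ell_i$. By mollification, choose smooth convex $g_i^k$ with $|g_i^k-\ell_i^k|\le1/k$ everywhere.

Fix $w>0$, $\xi$ and $\eta$. Let $J_k$ be the objective of (10) with $g_i=g_i^k$ and $\sigma=1/k$, and let $x_k$ be its minimizer. Put

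$$L=\sum_iw_i\ell_i,\qquad J=L+\frac\eta2|\cdot|^2,$$

and let $x_\eta$ be the unique minimizer of $J$.

We first show that $x_k\to x_\eta$. We have

$$\limsup_kJ_k(x_k)\le\lim_kJ_k(x_\eta)=J(x_\eta)<\infty.$$

Since $\ell_i^k\ge\ell_i^{k_0}$, there is a constant $C$ such that $J_k(x)\ge\frac\eta2|x|^2-C(1+|x|)$ for all $k$ and $x$. So $(x_k)$ is bounded. Along any subsequence converging to a point $\bar x$, and for each fixed $j\ge k_0$,

$$\liminf_kJ_k(x_k)\ \ge\ \sum_iw_i\ell_i^j(\bar x)+\frac\eta2|\bar x|^2.$$

Letting $j\to\infty$ gives $J(\bar x)\le J(x_\eta)$. Hence $\bar x=x_\eta$.

Next let $\eta\to0$. For every $y$,

$$L(x_\eta)+\frac\eta2|x_\eta|^2\le L(y)+\frac\eta2|y|^2.$$

By lower semicontinuity, every cluster point of $x_\eta$ minimizes $L$. If $L$ has no minimizer, it follows that $|x_\eta|\to\infty$. Otherwise, taking $y=X$ gives $|x_\eta|\le|X|$, and so $x_\eta\to X$. In both cases, for every continuous $\psi\ge0$ with compact support,

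$$\lim_{\eta\to0}\lim_{k\to\infty}\psi(x_k)=\psi(X),$$

where $\psi(X)$ is read as zero if $X$ does not exist. The same argument applies with the $i$th term removed.

Integrate $\psi$ against the inequality of Step 2 and take the two limits. The integrands are bounded by a constant times $1+\sum_iw_i$, so dominated convergence applies. We obtain (5) tested against every such $\psi$, which implies (5) as an inequality between finite Borel measures. Proposition 1 is proved.

### PART 2: FROM PROPOSITION 1 TO THE BACKWARD ERROR.

The scenarios are now random as well. For $m\le n\le N$, define

$$\mu_n(A)=\Pr\{x_n^*\in A\},\qquad\lambda=\sum_{n=m}^N\mu_n,\qquad p_n=\frac{\mathrm d\mu_n}{\mathrm d\lambda}\in[0,1].$$

In Steps 1 and 2, fix $n$ with $m<n\le N$.

**Step 1** (*a candidate for $\mathbb Q$*). Let $R_x$ be a regular conditional law of the $n$ scenarios and weights given $x_n^*=x$. It exists by Assumption 1. For $\mu_n$-almost every $x$, it is concentrated on $\{x_n^*=x\}$. Define a probability on $\Delta$ by

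$$\mathbb Q_x(D)=\mathbb E_{R_x}\big[\widehat{\mathbb P}_n(D)\big].$$

We claim that

$$F(\mathbb P,\mathbb Q_x)\le1-\mathcal E(x)\qquad\text{for }\mu_n\text{-almost every }x.\tag{11}$$

The reason is that $\mathbb Q_x$ is a mixture of probabilities that all have the solution $x$. A truncation takes care of integrability.

Fix $x$ such that $R_x\{x_n^*=x\}=1$. The function

$$\theta(\delta)=\max\Big\{0,\ -\inf_y\big(\ell(y,\delta)+|y|^2\big)\Big\}$$

is measurable. It is finite because $\ell(\cdot,\delta)$ has an affine minorant. Let $T_M$ be the event that $\theta(\delta^{(i)})+|\ell(x,\delta^{(i)})|\le M$ for all $i\le n$. Then $R_x(T_M)\to1$ as $M\to\infty$. Consequently the probabilities

$$\mathbb Q_x^M=\mathbb E_{R_x}\big[\widehat{\mathbb P}_n\mid T_M\big]$$

are defined for large $M$ and converge to $\mathbb Q_x$ in total variation.

Almost surely under $\mathbb Q_x^M$, we have $|\ell(x,\delta)|\le M$ and $\ell(y,\delta)\ge-M-|y|^2$ for all $y$. The integrability conditions of Definition 2 are therefore met, and Fubini's theorem gives

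$$L_{\mathbb Q_x^M}(y)-L_{\mathbb Q_x^M}(x)=\mathbb E_{R_x}\big[L_{\widehat{\mathbb P}_n}(y)-L_{\widehat{\mathbb P}_n}(x)\ \big|\ T_M\big].$$

The integrand is nonnegative. It is strictly positive if $y\ne x$ and $|y|\le|x|$. Hence $x^*(\mathbb Q_x^M)=x$, and $F(\mathbb P,\mathbb Q_x^M)\le1-\mathcal E(x)$ by Definition 1. Since $F$ is continuous in total variation, (11) follows.

**Step 2** (*comparing $n$ and $n-1$ scenarios*). We show that

$$\Big(1-\frac{2d}n\Big)^2p_n(x)\ \le\ F(\mathbb P,\mathbb Q_x)\,p_{n-1}(x)\qquad\text{for }\lambda\text{-almost every }x.\tag{12}$$

For fixed scenarios, write (5) in terms of densities with respect to a common dominating measure. Outside a single null set, the inequality holds for all positive rational $a_i$, and hence for all positive $a_i$. The $a_i$ may therefore be chosen as functions of $x$.

Take $a_i(x)=a(x,\delta^{(i)})$, where $a$ is a measurable function bounded above and away from zero. Integrate over a Borel set $A$ and average over the scenarios. This gives

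$$\sum_{i=1}^n\mathbb E\bigg[\frac{\mathbb I_{\{X_i\in A\}}}{a(X_i,\delta^{(i)})}\bigg]+\mathbb E\bigg[\mathbb I_{\{x_n^*\in A\}}\sum_{i=1}^nw_i\,a(x_n^*,\delta^{(i)})\bigg]\ \ge\ 2(n-2d)\,\mu_n(A).\tag{13}$$

The solution $X_i$ has law $\mu_{n-1}$ and is independent of $\delta^{(i)}$. So the first sum equals

$$n\int_A\int_\Delta a^{-1}\,\mathrm d\mathbb P\,\mathrm d\mu_{n-1}.$$

The total weight $\sum_iw_i$ has mean $n$. It is independent of the normalized weights and the scenarios, which together determine $\widehat{\mathbb P}_n$ and $x_n^*$. So the second term equals

$$n\int_A\int_\Delta a\,\mathrm d\mathbb Q_x\,\mathrm d\mu_n.$$

Since $A$ is arbitrary, (13) yields, for $\lambda$-almost every $x$,

$$p_{n-1}\int a^{-1}\,\mathrm d\mathbb P+p_n\int a\,\mathrm d\mathbb Q_x\ \ge\ 2\Big(1-\frac{2d}n\Big)p_n.\tag{14}$$

Let $h(x,\cdot)\in[0,1]$ be the density of $\mathbb P$ with respect to $\mathbb P+\mathbb Q_x$. It can be chosen jointly measurable because the $\sigma$-algebra of $\Delta$ is countably generated. For $\tau>0$, take

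$$a=\sqrt{\frac{p_{n-1}h+\tau}{p_n(1-h)+\tau}}.$$

The left-hand side of (14) is then at most

$$2\int\sqrt{(p_{n-1}h+\tau)\big(p_n(1-h)+\tau\big)}\ \mathrm d(\mathbb P+\mathbb Q_x).$$

As $\tau\to0$ along a sequence, this tends to $2\sqrt{p_{n-1}\,p_n\,F(\mathbb P,\mathbb Q_x)}$. Where $p_n>0$, squaring and dividing by $4p_n$ gives (12). Where $p_n=0$, (12) is trivial.

**Step 3** (*iteration*). By (11) and (12), there is a Borel $\lambda$-null set outside which every $x$ with $\mathcal E(x)\ge\epsilon$ satisfies

$$p_n(x)\le\Big(\frac n{n-2d}\Big)^2(1-\epsilon)\,p_{n-1}(x),\qquad n=m+1,\dots,N.$$

Here (11) is needed only where $p_n>0$, and on that set $\mu_n$ and $\lambda$ have the same null sets. Now

$$\prod_{n=m+1}^N\frac n{n-2d}=\binom N{2d}\Big/\binom m{2d}.$$

So, with $C$ denoting the right-hand side of (6), the set $\{\mathcal E\ge\epsilon\}$ is contained in the Borel set $\{p_N\le Cp_m\}$, up to a $\lambda$-null set. Its outer $\mu_N$-measure is therefore at most $C\mu_m(\mathbb R^d)\le C$. This proves (6).

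Finally, take $m=2d+\lfloor(N-2d)/2\rfloor$. Then $N-m\ge(N-2d)/2$ and

$$\binom N{2d}\Big/\binom m{2d}=\prod_{j=1}^{2d}\frac{N-2d+j}{m-2d+j}\le2^{2d}.$$

This gives (4). The sufficiency of (7) follows from $1-\epsilon\le e^{-\epsilon}$. ∎

## 4. Proofs of the corollaries.

*Proof of Corollary* 1. Let $\mathbb Q$ satisfy $x^*(\mathbb Q)=x$. Since $L_{\mathbb Q}(x)$ is finite, $\mathbb Q$ is concentrated on $\{\delta:x\in\mathcal X_\delta\}$. The Cauchy–Schwarz inequality gives $F(\mathbb P,\mathbb Q)\le1-V(x)$. Hence $V(x)\le\mathcal E(x)$.

For the second statement, the optimality of $x$ gives $\mathbb E_{\mathbb Q}Z\le0$. Fix $s>0$ and put $\rho=1+Z/(B+s)$. Then $\rho>0$ and $\mathbb E_{\mathbb Q}\rho\le1$. By Cauchy–Schwarz,

$$F(\mathbb P,\mathbb Q)\le\mathbb E_{\mathbb P}[1/\rho]\ \mathbb E_{\mathbb Q}[\rho]\le\mathbb E_{\mathbb P}[1/\rho].$$

Taking the supremum over $\mathbb Q$ gives $\mathbb E_{\mathbb P}[1-1/\rho]\le\epsilon$. Moreover,

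$$Z=(B+s)\Big(1-\frac1\rho\Big)+\frac{Z^2}{B+s+Z}\ \le\ (B+s)\Big(1-\frac1\rho\Big)+\frac{Z^2}s.$$

Thus $\mathbb E_{\mathbb P}Z\le(B+s)\epsilon+\mathbb E_{\mathbb P}Z^2/s$. The infimum over $s$ is (8). ∎

*Proof of Corollary* 2. We use Le Cam's two-point argument, as in the theory of the Hellinger modulus [11]. Let $\|x-x^*(\mathbb P)\|>2r$ and $x^*(\mathbb Q)=x$. Let $\varphi$ be the probability, given $n$ scenarios, that the algorithm for the pair $\mathbb P,\mathbb Q$ returns a point within $r$ of $x$. Then $\mathbb E_{\mathbb P^n}\varphi\le\beta$ and $\mathbb E_{\mathbb Q^n}(1-\varphi)\le\beta$. By Cauchy–Schwarz,

$$F(\mathbb P,\mathbb Q)^{n/2}=\int\varphi\sqrt{\mathrm d\mathbb P^n\,\mathrm d\mathbb Q^n}+\int(1-\varphi)\sqrt{\mathrm d\mathbb P^n\,\mathrm d\mathbb Q^n}\ \le\ 2\sqrt\beta\ \le\ \beta^{1/4}.$$

Hence $\mathcal E(x)\ge1-\beta^{1/(2n)}$ for every $x$ farther than $2r$ from $x^*(\mathbb P)$. By (4), the probability that $x_N^*$ is such a point is at most $16^d\beta^{(N-2d)/(4n)}$. For the stated values of $N$, this is at most $\beta$. ∎
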